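\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{mainres}{Main results}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\newcommand{\err}{\mathrm{cal}}

\title{A Tight Characterization of Local Loss Functions\\ for Calibrated Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local loss scores a candidate distribution $\q$ on an outcome $x$ by a number $f(1/q_x)$. Haghtalab, Musco and Waggoner (2019) gave sufficient conditions for such a loss to be strongly proper, to concentrate, and to be sample proper when candidates are calibrated. We replace these with conditions that are necessary and sufficient up to constant factors. For every smooth increasing $f$ with $f''<0$, each property is governed by an explicit formula in $f$ and $f'$, with no assumption on how $f$ behaves at infinity. For example, on a domain of size $N$ the log log loss needs $\Theta(\epsilon^{-2}\ln N\ln(1/\delta))$ samples to rank the target above a calibrated candidate at distance $\epsilon$ with probability $1-\delta$. The previous bound, for constant $\delta$, was $O(\epsilon^{-4}(\ln N\ln\ln N)^2)$. The characterization also singles out the log loss: the sample size can be independent of $N$ only if $f'(z)$ stays within constant factors of $1/z$.
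\end{abstract}

\section{Introduction}

Models of text and images are distributions over domains far too large to enumerate. A model $\q$ is therefore usually assessed by drawing samples $x$ from the target $\p$ and averaging a \emph{local} loss $\ell(\q,x)=f(1/q_x)$. The standard choice is the log loss, $f=\ln$. Haghtalab, Musco and Waggoner~\cite{HMW} showed that many other choices become sound if $\q$ is \emph{calibrated}, meaning that it is obtained by averaging $\p$ over the parts of a partition. To choose among these losses, one needs to know how many samples each requires. This paper determines that number.

\paragraph{Motivating example.}
The log log loss was proposed in~\cite{HMW} because it gives little weight to rare outcomes. An informal calculation shows what this costs on a domain of size $N$. Suppose that a candidate makes an $\ell_1$ error of $\epsilon$ among outcomes of probability about $1/N$. Its expected loss rises by only about $\epsilon^2/\ln N$. Suppose that it also averages two common outcomes whose probabilities differ by $1/\sqrt m$. On $m$ samples, with constant probability, this second error \emph{lowers} its empirical loss by about $1/m$. So the candidate often beats the target unless $m$ is at least of order $\epsilon^{-2}\ln N$. We prove that this order suffices. More generally, examples made of two such parts turn out to be the worst case for every loss in our class.

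\paragraph{Loss function properties.}
We study the three criteria of~\cite{HMW}. \emph{Strong properness} asks how much expected loss a candidate must pay for being far from the target. \emph{Concentration} asks how accurately a sample estimates the expected loss. \emph{Sample properness} asks when the target has smaller empirical loss than a distant candidate.

In~\cite{HMW} the third property is deduced from the first two, under assumptions on the growth and curvature of $f$. Estimating the two losses separately leads to sample sizes of order at least $\epsilon^{-4}$. We instead control the difference of the two losses directly, through the extent to which $e^{f/\nu}$ fails to be concave for a suitable scale $\nu$.

\paragraph{Characterization and results.}
Section~\ref{sec:quantities} defines three quantities $\Gamma$, $\mu$ and $\nu$. Each is the optimum, over one or two real variables, of an elementary expression in $f$ and $f'$. Write $L=\ln(1/\delta)$.

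\begin{mainres}[Informal summary]
Let $f$ be smooth and increasing with $f''<0$. For calibrated candidates, $m$ samples and failure probability $\delta$, the following hold up to constant factors.
\begin{enumerate}
\item The least excess expected loss at distance $\epsilon$ from the target is $\Gamma(\epsilon)$.
\item The worst-case error in estimating the expected loss is $\mu L/m$.
\item The loss is sample proper at distance $\epsilon$ if and only if $\Gamma(\epsilon)\ge\nu L/m$. The guarantee survives a total calibration error of $L/m$.
\item The rate $m=O(L/\epsilon^2)$ holds for all $N$ if and only if $zf'(z)$ is bounded above and $z^2|f''(z)|$ is bounded away from zero.
\end{enumerate}
\end{mainres}

Table~\ref{tab:rates} evaluates these formulas. For sample properness with constant $\delta$ and $\epsilon\ge1/N$, the bounds of~\cite{HMW} improve as follows:
\[
\begin{array}{lll}
(\ln\frac1{q_x})^s,\ 0<s<1: & \text{from } O(\epsilon^{-4}(\ln N)^2) & \text{to } \Theta(\epsilon^{-2}(\ln N)^{1-s}),\\[3pt]
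\ln\ln\frac1{q_x}: & \text{from } O(\epsilon^{-4}(\ln N\ln\ln N)^2) & \text{to } \Theta(\epsilon^{-2}\ln N),\\[3pt]
(\ln\frac{e^2}{q_x})^2: & \text{from } O(\epsilon^{-4}(\ln N)^4) & \text{to } \Theta(\epsilon^{-2}\ln N).
\end{array}
\]
We also find that $q_x^{-s}$ is sample proper with $o(N)$ samples exactly when $s<1/2$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
$\ell(\q,x)$ & Strong properness & Concentration & Sample properness\\
\hline
$(\ln\frac e{q_x})^s$, $0<s\le1$ & $\epsilon^2(\ln N)^{s-1}$ & $\frac{L}{\gamma^2}(\ln N)^{2s}$ & $\frac L{\epsilon^2}(\ln N)^{1-s}$\\
$\ln\ln\frac e{q_x}$ & $\epsilon^2/\ln N$ & $\frac L{\gamma^2}(\ln\ln N)^2$ & $\frac L{\epsilon^2}\ln N$\\
$(\ln\frac{e^s}{q_x})^s$, $s>1$ & $\epsilon^2$ & $\frac L{\gamma^2}(\ln N)^{2s}+\frac{L^s}\gamma$ & $\frac L{\epsilon^2}(\ln\frac N{\epsilon\delta})^{s-1}$\\
$q_x^{-s}$, $0<s<1$ & $\epsilon^2$ & $\frac L{\gamma^2}N^{2s}+\big(\frac{N^s}{\gamma\delta^s}\big)^{1/(1-s)}$ & $\big(\frac{N^s}{\epsilon^2\delta^s}\big)^{1/(1-s)}$\\
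$-q_x^s$, $s>0$ & $\epsilon^{\max(2,1+s)}/N^s$ & $\frac L{\gamma^2}$ & $LN^s/\epsilon^{\max(2,1+s)}$
\end{tabular}
\caption{\small The least excess loss at distance $\epsilon$, the sample size for estimation error $\gamma$, and the sample size for sample properness at distance $\epsilon$. Every entry is both an upper and a lower bound, up to factors depending only on the loss, for all $N\ge16$ and all sufficiently small $\epsilon,\gamma,\delta$. Appendix~\ref{app:rates} derives the table and also treats the unshifted losses $(\ln\frac1{q_x})^s$ and $\ln\ln\frac1{q_x}$.}
\label{tab:rates}
\end{table}

\subsection{Related work}

The closest work is~\cite{HMW}, from which we take the framework and the use of concavity in the variable $1/q_x$. That paper also shows that the linear loss $-q_x$ needs $\Omega(N)$ samples, by combining a small error on two common outcomes with a large error on rare ones. Our lower bound for sample properness extends this construction. For a general loss the difficulty is to find the scales at which to place the two parts.

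Some entries of Table~\ref{tab:rates} were known. The lower bounds on the excess loss in the logarithmic rows are essentially those of~\cite{HMW}. For the log loss, sample properness with $O(L/\epsilon^2)$ samples is folklore, and Zhao~\cite{Zhao} proved concentration of the log-likelihood with the optimal factor $(\ln N)^2$. Beretta, Cesari and Colomboni~\cite{BCC} found the sharp Pinsker constants for Bregman divergences of Tsallis entropies. These imply the lower bounds on the excess loss in the last two rows when $s\le1$. Bao and Takatsu~\cite{BT} relate excess loss to distance for general proper losses. These last two works concern expected losses. Evaluation from finite samples is studied in other models by Frongillo, Kimpara and Waggoner~\cite{FKW}, who have only sample access to the candidate, and by Aiyer, Mansour, Moran and Shao~\cite{AMMS}, who compare two arbitrary candidates.

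Our upper bound for sample properness uses a known principle: exp-concavity controls exponential moments of the excess loss, and so gives fast rates. See the central condition and its relaxations in van Erven et al.~\cite{vE} and Gr\"unwald and Mehta~\cite{GM}. Shrinking the exponent to obtain a negative drift is the Hellinger argument for likelihood ratios, and truncating before taking exponential moments is the method of Fuk and Nagaev~\cite{FN}. What we add is the form of approximate concavity that is both necessary and sufficient in this problem.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ have $N\ge16$ elements. Let $\p$ and $\q$ be distributions on $\X$, and let $\ph$ be the empirical distribution of $m$ independent samples from $\p$. We write $\ell(\q;\p)=\E_{X\sim\p}\,\ell(\q,X)$, so the empirical loss is $\ell(\q;\ph)$. We put $y_x=1/p_x$ and $z_x=1/q_x$. A term weighted by a zero probability is read as zero.

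\begin{definition}[Calibration~\cite{HMW} and calibration error]
Let $B_t=\{x:q_x=t\}$ be the level sets of $\q$, and put $\err(\p,\q)=\sum_t|\p(B_t)-\q(B_t)|$. The candidate is \emph{calibrated}, written $\q\in\C(\p)$, if $\err(\p,\q)=0$.
\end{definition}

Throughout, $\ell(\q,x)=f(1/q_x)$, where $f:[1,\infty)\to\mathbb R$ is differentiable, increasing and strictly concave, and $f(\infty)$ is its limit. Thus $f'$ is positive, continuous and decreasing. Our guarantees need nothing more, and their constants are absolute. The converses use one further condition.

\begin{definition}[Regular loss]
The loss is \emph{regular} if $f$ is twice continuously differentiable on $[1,16]$, with $f''<0$ there.
\end{definition}

The letters $c$ and $K$ denote positive constants that depend only on the restriction of $f$ to $[1,16]$ and may change between occurrences. The converses that involve sampling assume $\delta\le\delta_0$ for an absolute constant $\delta_0$. We have not optimized it; the proofs work once $\ln(1/\delta)\ge1600$.

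Unless stated otherwise, $\delta\le1/2$ and $m\ge L=\ln(1/\delta)$. Define
\[
r=\frac Lm,\qquad v(z)=\max\Big(1,\frac zN\Big),\qquad \tau(z)=\sqrt{r\,v(z)},\qquad z_*=\frac Nr,\qquad R=\frac{2mN}\delta .
\]
Outcomes of probability $1/z$ carry total mass at most $1/v(z)$, and $\tau(z)$ is the scale of the relative sampling error for that much mass. We have $N\le z_*\le R$ and $\tau(z_*)=1$. For $y\ge z_*$ we put
\begin{equation}\label{eq:Lambda}
\Lambda(y)=\ln(ey/z_*)=1+2\ln\tau(y)\le4\ln(1+\tau(y)).
\end{equation}
Every distribution $\p$ satisfies
\begin{equation}\label{eq:budget}
\sum_xp_x\,v(1/p_x)\le\sum_x\Big(p_x+\frac1N\Big)=2,
\qquad
\Pr_{X\sim\p}[1/p_X>R]\le\frac NR=\frac\delta{2m}.
\end{equation}
Finally, let $h(t)=e^t-1-t$.

\section{Three Quantities That Characterize a Loss Function}\label{sec:quantities}

We now attach one quantity to each criterion. Their dependence on $N$, $m$ and $\delta$ is suppressed.

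\subsection{Strong Properness}

An $\ell_1$ error of $\epsilon$, spread over outcomes of probability about $1/z$, requires a relative change of about $\epsilon v(z)$ in each. The first quantity measures the cost of this error at the cheapest scale.

\begin{definition}[Gap]
For $0<\epsilon\le1$, let
\[
\Gamma(\epsilon)=\epsilon\cdot\min_{1\le z\le N/\epsilon}z\big[f'(z)-f'\big(z+\epsilon z\,v(z)\big)\big].
\]
\end{definition}

The ratio $\Gamma(\epsilon)/\epsilon$ is nondecreasing in $\epsilon$ and is at most $f'(1)$.

\subsection{Concentration}

The second quantity weighs the loss of an outcome against how unlikely it is to be oversampled.

\begin{definition}[Estimation scale]
Let
\[
\mu=\max_{1\le y\le R}\frac{f(y)-f(1)}{\ln(1+\tau(y))}.
\]
\end{definition}

\subsection{Sample Properness}

Following~\cite{HMW}, the loss is \emph{sample proper at $(\epsilon,\delta,N)$ with $m$ samples} if $\Pr[\ell(\q;\ph)\le\ell(\p;\ph)]\le\delta$ whenever $\q\in\C(\p)$ and $\|\p-\q\|_1\ge\epsilon$. A candidate can profit from sampling error only by departing from the target, and the curvature of $f$ charges it for doing so. This adds a term to the denominator.

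\begin{definition}[Comparison scale]
With $\kappa(z,y)=\ln(f'(z)/f'(y))$, let
\[
\nu=\max\Big\{f'(1),\ \max_{1\le z\le y\le R}\frac{f(y)-f(z)}{\kappa(z,y)+\ln(1+\tau(y))}\Big\}.
\]
\end{definition}

\begin{example}
For the log loss, $\Gamma(\epsilon)=\epsilon^2/(1+\epsilon)$. Also $\kappa(z,y)=f(y)-f(z)$, so $\nu=1$. In contrast, $\mu$ has order $\sqrt{m/L}\,\ln N$. Comparing two losses can thus be much easier than estimating either one.
\end{example}

\section{Main Results}

Each of the three theorems has a guarantee and a converse. We prove the guarantees in this section and defer two of the constructions for the converses to the appendix.

\subsection{Strong Calibrated Properness}

\begin{theorem}[Strong properness]\label{thm:gap}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] If $\q\in\C(\p)$ and $\|\p-\q\|_1\ge6\epsilon$, then $\ell(\q;\p)-\ell(\p;\p)\ge\Gamma(\epsilon)$.
\item[(b)] If the loss is regular, there are $\p$ and $\q\in\C(\p)$ with $\|\p-\q\|_1\ge\epsilon/32$ and $\ell(\q;\p)-\ell(\p;\p)\le K\,\Gamma(\epsilon)$.
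\end{enumerate}
\end{theorem}

For $q_x>0$, define
\[
d_x=p_x\big(f(z_x)-f(y_x)\big)+z_xf'(z_x)(q_x-p_x).
\]
If $p_x>0$, then $d_x=p_x\int_{z_x}^{y_x}(f'(z_x)-f'(t))\,dt$. If $p_x=0$, then $d_x=f'(z_x)$. In both cases $d_x\ge0$. The next lemma does not assume calibration, and it uses only outcomes that $\q$ overestimates. Both features will matter for sample properness.

\begin{lemma}\label{lem:signal}
Let $\p,\q$ be any distributions with $\|\p-\q\|_1\ge6\epsilon$, and let $A=\{x:q_x\ge\max(p_x,\epsilon/N)\}$. Then $\sum_{x\in A}d_x\ge\Gamma(\epsilon)$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(\epsilon)$. We claim that for $x\in A$,
\begin{equation}\label{eq:linear}
d_x\ge\frac\Gamma\epsilon\big(q_x-p_x-\epsilon\,v(z_x)q_x\big).
\end{equation}
Put $z=z_x\le N/\epsilon$ and $z^+=z+\epsilon zv(z)$. For $t\ge z^+$ we have $f'(z)-f'(t)\ge\Gamma/(\epsilon z)$. If $p_x>0$, then $y_x\ge z$, and so
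\[
d_x\ge\frac\Gamma{\epsilon z}\,p_x(y_x-z^+)=\frac\Gamma\epsilon\big(q_x-p_x-\epsilon\,v(z)p_x\big).
\]
This implies \eqref{eq:linear} because $p_x\le q_x$. If $p_x=0$, then $d_x=q_x\,zf'(z)\ge q_x\Gamma/\epsilon$, which also implies it.

When $0<q_x<\epsilon/N$, the right side of \eqref{eq:linear} is negative. We may therefore sum the right side over all $x$ with $q_x\ge p_x$ and $q_x>0$. By \eqref{eq:budget} applied to $\q$, the result is at least $\frac\Gamma\epsilon(\frac12\|\p-\q\|_1-2\epsilon)\ge\Gamma$.
\end{proof}

For the converse we use the following construction.

\begin{definition}[Block]
Let $8\le z<y$, and let $k$ be an integer with $1\le k\le\min(z,N)/8$. The \emph{block} $(z,y,k)$ consists of $k$ \emph{heavy} outcomes with $p_x=1/z$ and $k$ \emph{light} outcomes with $p_x=1/y$. The candidate gives all of them their average probability $1/\bar z$, where $\bar z=2zy/(z+y)\le2z$. The block is \emph{full} if $k=\lfloor\min(z,N)/8\rfloor$.
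\end{definition}

A block has at most $N/4$ outcomes and mass $w=k(1/z+1/y)\le1/4$. One or two blocks can thus be placed on disjoint outcomes, with all remaining mass on one further outcome where $\p$ and $\q$ agree. The resulting candidate is calibrated. A full block satisfies
\begin{equation}\label{eq:full}
\frac1{16v(z)}\le\frac kz\le w\le\frac1{4v(z)}.
\end{equation}
A sample that lands in a block is light with probability $\theta=z/(z+y)$, and $\bar z=z+\theta(y-z)$. The expected excess loss of $\q$ on such a sample is $J=f(\bar z)-f(z)-\theta(f(y)-f(z))$. By concavity,
\begin{equation}\label{eq:J}
0\le J\le\tfrac12(y-z)\big(f'(z)-f'(y)\big).
\end{equation}

\begin{lemma}\label{lem:cheap}
For a regular loss and $0<\epsilon\le1$, there is a block with $y\le2z$ that contributes at least $\epsilon/32$ to $\|\p-\q\|_1$ and has $wJ\le K\,\Gamma(\epsilon)$.
\end{lemma}

\begin{proof}
Let $g(z)=z[f'(z)-f'(z+\epsilon zv(z))]$. On $[1,8]$, regularity gives $c\epsilon\le g\le K\epsilon$. Hence some $z\in[8,N/\epsilon]$ has $\epsilon g(z)\le K\Gamma(\epsilon)$. Take the full block with $y=z(1+\eta)$, where $\eta=\epsilon v(z)\le1$. By \eqref{eq:full}, it contributes $\frac kz\cdot\frac\eta{1+\eta}\ge\epsilon/32$ to the distance. By \eqref{eq:full} and \eqref{eq:J}, $wJ\le\epsilon g(z)/8$.
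\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Under calibration, $q_x=0$ implies $p_x=0$, and the terms $z_xf'(z_x)(q_x-p_x)$ sum to zero on every other level set. So the excess loss equals $\sum_{x:q_x>0}d_x$, and Lemma~\ref{lem:signal} gives (a). For (b), use the single block of Lemma~\ref{lem:cheap}, whose excess loss is $wJ$.
\end{proof}

\subsection{Concentration}

\begin{theorem}[Concentration]\label{thm:conc}\leavevmode
\begin{enumerate}
\item[(a)] If $\q\in\C(\p)$, then $\Pr\big[|\ell(\q;\ph)-\ell(\q;\p)|\ge5\mu L/m\big]\le\delta$.
\item[(b)] If the loss is regular and $\delta\le\delta_0$, there is a $\p$ with $\Pr\big[\ell(\p;\ph)-\ell(\p;\p)\ge c\mu L/m\big]>\delta$.
\end{enumerate}
\end{theorem}

Part (b) is proved in Appendix~\ref{app:conc}.

\begin{proof}[Proof of Theorem~\ref{thm:conc}(a)]
By calibration, $Z=1/q_X$ has the same law under $X\sim\p$ as under $X\sim\q$. Therefore $\E Z\le N$, and \eqref{eq:budget} gives $\E\,\tau(Z)^2\le2r$ and $\Pr[Z>R]\le\delta/(2m)$.

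Let $W=\mu^{-1}(f(Z)-f(1))\Ind{Z\le R}$. Then $0\le W\le\ln(1+\tau(Z))$, so
\[
h(-W)\le h(W)\le\tau(Z)-\ln(1+\tau(Z))\le\tau(Z)^2/2.
\]
It follows that $\E e^{\pm W}\le1\pm\E W+r\le e^{\pm\E W+r}$. By Markov's inequality, the average of $m$ copies of $W$ differs from $\E W$ by $4r$ or more with probability at most $2e^{-3L}\le\delta/2$. The probability that some sample has $Z>R$ is also at most $\delta/2$.

It remains to bound the effect of truncation on the mean. Since $(f(z)-f(1))/(z-1)$ is decreasing,
\[
\E\big[(f(Z)-f(1))\Ind{Z>R}\big]\le\frac{N-1}{R-1}\big(f(R)-f(1)\big)\le\frac\delta{2m}\,\mu\,\tau(R)=\frac\mu m\sqrt{\frac{L\delta}2}\le\mu r.\qedhere
\]
\end{proof}

\subsection{Sample Properness}

\begin{theorem}[Sample properness]\label{thm:sample}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma(\epsilon)\ge64\,\nu L/m$. If $\|\p-\q\|_1\ge6\epsilon$ and $\err(\p,\q)\le L/m$, then
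\[
\Pr[\ell(\q;\ph)\le\ell(\p;\ph)]\le\delta.
\]
\item[(b)] For a regular loss there is a constant $c$ with the following property. If $\delta\le\delta_0$ and $\Gamma(\epsilon)\le c\,\nu L/m$, then there are $\p$ and $\q\in\C(\p)$ with $\|\p-\q\|_1\ge\epsilon/32$ and
\[
\Pr[\ell(\q;\ph)<\ell(\p;\ph)]>\delta.
\]
\end{enumerate}
\end{theorem}

Since $\Gamma(t\epsilon)\le t\,\Gamma(\epsilon)$ for $t\le1$, all the constants can be moved into $\epsilon$. So the supremum of the distances at which a calibrated candidate can match or beat the target with probability above $\delta$ is, up to constant factors,
\[
\sup\{\epsilon\le1:\ \Gamma(\epsilon)\le\nu L/m\}.
\]
The $(\alpha_1,\alpha_2)$-approximate calibration of~\cite{HMW} requires $\q(B_t)\ge(1-\alpha_1)\p(B_t)$ for all $t$, which gives $\err(\p,\q)\le2\alpha_1$. Part (a) therefore covers that notion for $\alpha_1\le L/(2m)$, with no condition on $\alpha_2$.

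The idea behind (a) is the following. If $e^{f/\nu}$ were concave, calibration and Jensen's inequality would give $\E\exp((f(y_X)-f(z_X))/\nu)\le1$. The definition of $\nu$ allows the derivative of $e^{f/\nu}$ to rise by a factor of $1+\tau$. The next lemma shows that, after shrinking the exponent, this costs only $\tau^2$. By \eqref{eq:budget}, that cost averages to $O(L/m)$.

\begin{lemma}\label{lem:key}
Let $y,z\in[1,R]$, and put $u=(f(y)-f(z))/\nu$, $a=f'(z)(y-z)/\nu$ and $\tau=\tau(\max(y,z))$. Then:
\begin{enumerate}
\item[(i)] $zf'(z)\le2\nu(1+\tau(z))$;
\item[(ii)] $e^{u/4}\le1+\frac a4-\frac{a-u}8\Ind{y\ge z}+\tau^2$;
\item[(iii)] if $z_*\le z\le y$, then $e^{u/4}\le1+\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi=e^{f/\nu}$. The definition of $\nu$ gives $\phi'(t_2)\le(1+\tau(t_2))\phi'(t_1)$ for $1\le t_1\le t_2\le R$. Integrating $\phi'$ between $z$ and $y$ and dividing by $\phi(z)$, we obtain
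\begin{equation}\label{eq:twosides}
e^u-1\le(1+\tau)a\quad\text{if }y\ge z,
\qquad\qquad
1-e^u\ge\frac{|a|}{1+\tau}\quad\text{if }y\le z.
\end{equation}
In particular $a\ge-(1+\tau)$ always. With $y=1$ this reads $(z-1)f'(z)\le\nu(1+\tau(z))$, which proves (i) for $z\ge2$. For $z<2$, use $zf'(z)\le2f'(1)\le2\nu$.

In both cases of \eqref{eq:twosides},
\[
e^u\le1+a+|a|\tau\le(1+a/2)^2+\tau^2 .
\]
Moreover $1+a/2+\tau^2\ge\frac12-\frac\tau2+\tau^2\ge\frac14$. Hence
\[
(1+a/2+2\tau^2)^2=(1+a/2)^2+4\tau^2(1+a/2+\tau^2)\ge e^u,
\]
and taking square roots gives
\begin{equation}\label{eq:half}
e^{u/2}\le1+a/2+2\tau^2 .
\end{equation}
If $y<z$, then (ii) follows from \eqref{eq:half} and $e^{u/4}\le(1+e^{u/2})/2$. If $y\ge z$, then $u\ge0$, and the power series of $h$ together with \eqref{eq:half} gives
\[
h(u/4)\le\tfrac14h(u/2)\le\frac{a-u}8+\frac{\tau^2}2.
\]
Now (ii) follows from $e^{u/4}=1+\frac a4-\frac{a-u}4+h(u/4)$.

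For (iii), note that $1\le\tau(z)\le\tau$ and $y/z=\tau^2/\tau(z)^2$. By (i), $a\le4\tau(z)\,y/z\le4\tau^2$. Then \eqref{eq:twosides} gives $e^u\le1+8\tau^3\le9\tau^4$, so $e^{u/4}\le\sqrt3\,\tau\le1+\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(a)]
Since $\Gamma(\epsilon)\le\epsilon f'(1)\le\epsilon\nu$, the hypothesis gives $r\le\epsilon$. So $H=\{x:z_x\le z_*\}$ contains the set $A$ of Lemma~\ref{lem:signal}. Define
\[
T_x=\exp\Big(\frac{f(y_x)-f(z_x)}{4\nu}\Big)\ \text{ if }y_x\le R,\qquad T_x=0\ \text{ otherwise}.
\]
For $x\notin H$ we have $p_x(T_x-1)\le p_x\tau(y_x)^2$. Indeed, $T_x\le1$ unless $z_x<y_x\le R$, and in that case Lemma~\ref{lem:key}(iii) applies. For $x\in H$ we claim that
\begin{equation}\label{eq:pointwise}
p_x(T_x-1)\le\frac{z_xf'(z_x)}{4\nu}(q_x-p_x)-\frac{d_x}{8\nu}\Ind{p_x\le q_x}+p_x\tau(y_x)^2+p_x\tau(z_x)^2 .
\end{equation}
If $y_x\le R$, multiply Lemma~\ref{lem:key}(ii) by $p_x$, and use $p_xa=z_xf'(z_x)(q_x-p_x)/\nu$ and $p_x(a-u)=d_x/\nu$. If $y_x>R$, the left side is at most zero. The right side is nonnegative, because then $p_x<q_x$ and $0\le d_x\le z_xf'(z_x)(q_x-p_x)$.

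Now sum over $x$. The set $H$ is a union of level sets of $\q$. On each of them, $z_xf'(z_x)/(4\nu)$ and $\tau(z_x)^2$ are constants in $[0,1]$, the former by Lemma~\ref{lem:key}(i). So the first terms of \eqref{eq:pointwise} sum to at most $\err(\p,\q)\le r$. By \eqref{eq:budget}, the last terms sum to at most $\sum_{x\in H}q_x\tau(z_x)^2+\err(\p,\q)\le3r$, and $\sum_{x\in\X}p_x\tau(y_x)^2\le2r$. With Lemma~\ref{lem:signal}, we get
\[
\E_{X\sim\p}T_X\le1+6r-\frac{\Gamma(\epsilon)}{8\nu}\le1-2r.
\]
If $\ell(\q;\ph)\le\ell(\p;\ph)$, then either some sample has $y_{X_i}>R$, or $\prod_{i=1}^mT_{X_i}\ge1$. By \eqref{eq:budget} and Markov's inequality, this has probability at most $\delta/2+e^{-2L}\le\delta$.
\end{proof}

For the converse, define the candidate's \emph{advantage} on a block as the sum of $\ell(\p,X_i)-\ell(\q,X_i)$ over the samples that land in it. If there are $n$ such samples and $S$ of them are light, the advantage equals
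\begin{equation}\label{eq:adv}
(S-n\theta)\big(f(y)-f(z)\big)-nJ.
\end{equation}
The next lemma, proved in Appendix~\ref{app:sample}, says that a single block realizes $\nu$.

\begin{lemma}\label{lem:lucky}
For a regular loss and $\delta\le\delta_0$, there is a block on which the advantage is at least $c\nu L$ with probability at least $16\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(b)]
Use two blocks, the first from Lemma~\ref{lem:lucky} and the second from Lemma~\ref{lem:cheap}. Let $w,\theta,J,n,S$ refer to the second, so that $\theta\in[\frac13,\frac12]$. Condition on which samples land in the first block and on their values. Each other sample lands in the second block with probability at most $4w/3$. By Markov's inequality, $n\le3mw$ with conditional probability at least $1/2$.

Given $n$ as well, $S$ is binomial with parameters $n$ and $\theta$, and $\Pr[S\ge n\theta]\ge1/4$. For $n\theta>1$ this inequality is the theorem of Greenberg and Mohri~\cite{GrM}. For $0<n\theta\le1$ the probability is at least $\theta$, and for $n=0$ it is $1$.

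By \eqref{eq:adv}, with conditional probability at least $1/8$ the advantage on the second block is at least $-3mwJ\ge-Km\Gamma(\epsilon)$. So with probability at least $2\delta$,
\[
m\big(\ell(\p;\ph)-\ell(\q;\ph)\big)\ge c\nu L-Km\Gamma(\epsilon),
\]
where $c$ is the constant of Lemma~\ref{lem:lucky}. This is positive when $\Gamma(\epsilon)$ is at most a small enough constant times $\nu L/m$.
\end{proof}

\subsection{Application of the Main Results to the Choice of Loss}

The function $zf'(z)$ measures the sensitivity of the loss to relative errors on outcomes of probability $1/z$. It is constant for the log loss. We show that any variation in it must be paid for in samples.

\begin{corollary}\label{cor:log}
Let the loss be regular, and consider $\epsilon\le1/32$ and $\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] If the loss is sample proper at $(\epsilon,\delta,N)$ with $m\ge1$ samples, then
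\[
m\ge c\,\frac{\ln(1/\delta)}{\epsilon^2}\cdot\frac{\max_{1\le z\le N}zf'(z)}{\min_{1\le z\le N/3}zf'(z)} .
\]
In particular, a sample size independent of $N$, even for one pair $(\epsilon,\delta)$, forces $f'(z)=\Theta(1/z)$.
\item[(b)] Let $f$ be twice continuously differentiable on $[1,\infty)$. The loss is sample proper with $O(\epsilon^{-2}\ln(1/\delta))$ samples, uniformly in $\epsilon,\delta,N$, if and only if $\sup_zzf'(z)<\infty$ and $\inf_zz^2|f''(z)|>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The candidate $(\frac12,\frac12,0,\dots)$ beats the target $(\frac38,\frac58,0,\dots)$ with probability at least $(3/8)^m>e^{-m}$. Hence $m\ge L$. With $\eta=32\epsilon$, Theorem~\ref{thm:sample}(b) now gives
\begin{equation}\label{eq:necessary}
\Gamma(\eta)>c\nu L/m .
\end{equation}
By Lemma~\ref{lem:key}(i), $\nu\ge\frac14\max_{z\le N}zf'(z)$. Next fix $z\le N/3$, and let $t_j=z(1+\eta)^j$ for $0\le j\le n=\lfloor1/\eta\rfloor$. All these points are at most $3z\le N$. Some $j<n$ has $f'(t_j)-f'(t_{j+1})\le f'(z)/n\le2\eta f'(z)$. Therefore $\Gamma(\eta)\le6\eta^2zf'(z)$, and (a) follows.

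(b) Suppose that the rate holds. By (a), $zf'(z)$ is bounded. By \eqref{eq:necessary} and $\nu\ge f'(1)$, the ratio $\Gamma(\eta)/\eta^2$ is bounded away from zero, uniformly in $\eta$ and $N$. Fixing $z$, taking $N\ge z$ and letting $\eta\to0$ gives the same lower bound on $z^2|f''(z)|$.

Conversely, suppose that $zf'(z)\le D$ and $z^2|f''(z)|\ge\beta$ for all $z$. Integrating $f''$ gives $\Gamma(\epsilon)\ge\beta\epsilon^2/2$. Also $f'\le(D^2/\beta)|f''|/f'$, so $f(y)-f(z)\le(D^2/\beta)\kappa(z,y)$ and $\nu\le\max(D,D^2/\beta)$. Now apply Theorem~\ref{thm:sample}(a) with $\epsilon/6$.
\end{proof}

\section{Discussion}

Calibration makes a large family of local losses proper, but these losses differ in statistical cost. Theorems~\ref{thm:gap}--\ref{thm:sample} determine that cost up to constants. Corollary~\ref{cor:log} gives one reason for the prevalence of the log loss. It also gives the price of leaving it: reducing the sensitivity to rare outcomes by some factor multiplies the worst-case sample size by at least a constant times that factor.

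Our guarantees concern a candidate fixed before the sample is drawn, and they extend to finite families by a union bound. They do not give an algorithm for minimizing a loss over calibrated candidates, a question raised in~\cite{HMW}. Our constants, especially $\delta_0$, are far from optimal, and sharp constants would be needed to compare losses at practical sample sizes.

\begin{thebibliography}{99}
\bibitem{AMMS} S. Aiyer, Y. Mansour, S. Moran and H. Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.
\bibitem{BT} H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. \emph{Journal of Machine Learning Research} 26, 2025.
\bibitem{BCC} G. Beretta, T. Cesari and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.
\bibitem{vE} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research} 16, 2015.
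\bibitem{FKW} R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
\bibitem{FN} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory of Probability and Its Applications} 16, 1971.
\bibitem{GrM} S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. \emph{Statistics \& Probability Letters} 86, 2014.
\bibitem{GM} P. Gr\"unwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{Journal of Machine Learning Research} 21, 2020.
\bibitem{HMW} N. Haghtalab, C. Musco and B. Waggoner. Toward a characterization of loss functions for distribution learning. \emph{NeurIPS}, 2019. We refer to the version arXiv:1906.02652.
\bibitem{Zhao} Y. Zhao. An optimal uniform concentration inequality for discrete entropies on finite alphabets in the high-dimensional setting. arXiv:2007.04547, 2020.
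\end{thebibliography}

\appendix

\section{Additional Proofs for Concentration}\label{app:conc}

In this appendix and the next, the loss is regular and $L\ge1600$.

\subsection{Two standard probability estimates}

\begin{lemma}\label{lem:prob}\leavevmode
\begin{enumerate}
\item[(i)] Let $S$ be binomial with parameters $n$ and $\theta\le1/2$, where $n\theta\ge L/100$. Then
\[
\Pr\big[S-n\theta\ge\sqrt{Ln\theta}/20\big]\ge\delta^{1/50}/4.
\]
\item[(ii)] Let $B'\subseteq B\subseteq\X$ have masses $w'\le w\le1/2$, and let $1\le j\le m$. With probability at least $(mw'/j)^je^{-2mw}$, exactly $j$ samples land in $B'$ and none in $B\setminus B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $u=\sqrt L/10\ge4$ and $\theta'=\theta+u\sqrt{\theta/n}\le2\theta$. Under the parameter $\theta'$, the variable $S$ has mean $n\theta+u\sqrt{n\theta}$ and variance at most $2n\theta$. By Chebyshev's inequality, the event then has probability at least $1-8/u^2\ge1/2$. Under $\theta$, the likelihood ratio has second moment
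\[
\Big(1+\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big)^n\le e^{2u^2}=\delta^{-1/50}.
\]
The Cauchy--Schwarz inequality gives the claim.

(ii) The probability is $\binom mj(w')^j(1-w)^{m-j}$. Use $\binom mj\ge(m/j)^j$ and $1-w\ge e^{-2w}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conc}(b)}

Since $\tau$ is constant on $[1,N]$, the maximum defining $\mu$ is attained at some $y\in[N,R]$. We will choose $y'\ge N$ and $k\le N/2$. The target gives probability $1/y'$ to each of $k$ outcomes, of total mass $\theta=k/y'\le1/2$, and puts the rest on one outcome. If $S$ samples land among the $k$ outcomes, then
\[
\ell(\p;\ph)-\ell(\p;\p)=\frac{S-m\theta}m\Big(f(y')-f\Big(\frac1{1-\theta}\Big)\Big).
\]
Because $y'\ge16$, the last factor is at least $f(y')-f(2)\ge c(f(y')-f(1))$. So it suffices to arrange that $f(y')-f(1)\ge c(f(y)-f(1))$, and that $S-m\theta\ge cL/\ln(1+\tau(y))$ with probability greater than $\delta$.

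\emph{Case 1: $y\le z_*$.} Take $y'=y$ and $k=\lfloor N/2\rfloor$, so that $m\theta\ge L/(4\tau(y)^2)\ge L/4$. By Lemma~\ref{lem:prob}(i), $S-m\theta\ge L/(40\tau(y))$ with probability at least $\delta^{1/50}/4>\delta$. This suffices because $\tau(y)\le2\ln(1+\tau(y))$.

In the other cases $y>z_*$. Put $\Lambda=\Lambda(y)$ and $k=\lfloor N/16\rfloor\ge N/32$. By \eqref{eq:Lambda}, we need $S-m\theta\ge cL/\Lambda$.

\emph{Case 2: $\Lambda\le L/16$.} Take $y'=y$. Since $mN/y=Le^{1-\Lambda}$ and $e^{\Lambda-1}\ge\Lambda$,
\[
\frac{Le^{1-\Lambda}}{32}\le m\theta\le\frac L{16\Lambda}.
\]
Let $j=\lceil L/(8\Lambda)\rceil\le3L/(16\Lambda)$. Then $j-m\theta\ge L/(16\Lambda)$ and $m\theta/j\ge e^{1-\Lambda}/6\ge e^{-2\Lambda}$. By Lemma~\ref{lem:prob}(ii), $\Pr[S=j]\ge e^{-3L/8}e^{-L/8}>\delta$.

\emph{Case 3: $\Lambda>L/16$.} Take $y'=R/256\ge N$. By concavity,
\[
f(y')-f(1)\ge\frac{f(R)-f(1)}{512}\ge\frac{f(y)-f(1)}{512}.
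\]
Here $4\delta\le m\theta\le8\delta$, so $\Pr[S=1]\ge4\delta e^{-16\delta}>\delta$. On this event $S-m\theta\ge1/2\ge L/(32\Lambda)$. \qed

\section{Additional Proofs for Sample Properness}\label{app:sample}

\subsection{Proof of Lemma~\ref{lem:lucky}}

We split $\nu$ into the contributions of frequently and rarely sampled scales:
\[
\nu_1=\max_{8\le z\le y\le z_*}\frac{f(y)-f(z)}{\kappa(z,y)+\tau(y)},
\qquad
\nu_2=\max_{z_*\le y\le R}\frac{f(y)-f(z_*)}{\Lambda(y)}.
\]
We show that $\nu\le K\max(\nu_1,\nu_2)$, and then build a block for each of $\nu_1$ and $\nu_2$. Note that $\kappa$ is continuous, nonnegative and additive over adjacent intervals.

\paragraph{Step 1: splitting $\nu$.}
Given $1\le z\le y\le R$, cut $[z,y]$ at $8$ and at $z_*$. On $[1,8]$ regularity gives $f'\le K|f''|/f'$, so the increment of $f$ on the first piece is at most $K\kappa(z,y)$. On the middle piece it is at most
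\[
\nu_1\big(\kappa(z,y)+\min(1,\tau(y))\big)\le2\nu_1\big(\kappa(z,y)+\ln(1+\tau(y))\big).
\]
On the last piece it is at most $4\nu_2\ln(1+\tau(y))$, by \eqref{eq:Lambda}. Hence $\nu\le K+2\nu_1+4\nu_2$. Since $z_*\ge16$, we also have $\nu_1\ge(f(16)-f(8))/(\kappa(8,16)+1)\ge c$, which absorbs the constant term.

\paragraph{Step 2: a block for $\nu_1$.}
We first find a short interval on which $f$ is nearly linear but still rises enough. Let $[z_1,y_1]$ attain $\nu_1$, and put $\tau_1=\tau(y_1)\le1$ and $\kappa_1=\kappa(z_1,y_1)$. Cut this interval into $\lceil\kappa_1/\tau_1\rceil\le(\kappa_1+\tau_1)/\tau_1$ pieces, each with $\kappa\le\tau_1$. On one piece $[z_2,y_2]$, the increment of $f$ is at least $\nu_1\tau_1$.

Let $z_3=\max(z_2,y_2/2)$. The interval $[z_3,y_2]$ has at least half the length of $[z_2,y_2]$, on which $f'$ varies by a factor of at most $e$. So the increment on $[z_3,y_2]$ is at least $\nu_1\tau_1/(1+e)\ge\nu_1\tau_1/4$.

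Cut $[z_3,y_2]$ into $\lceil200\tau_1/\tau(z_3)\rceil\le201\tau_1/\tau(z_3)$ pieces, each with $\kappa\le\tau(z_3)/200$. Let $[z,y]$ be a piece with the largest increment $\sigma=f(y)-f(z)$, and put $\tau=\tau(z)\le1$. Since $\tau(z_3)\le\tau\le\sqrt2\,\tau(z_3)$, we have
\[
8\le z<y\le2z,\qquad\kappa(z,y)\le\frac\tau{200},\qquad\sigma\ge\frac{\nu_1\tau}{1200}.
\]

Take the full block on $z$ and $y$. It has $\theta\in[\frac13,\frac12]$, and by \eqref{eq:J},
\[
J\le\tfrac12(y-z)f'(y)\big(e^{\kappa(z,y)}-1\big)\le\sigma\,\kappa(z,y)\le\frac{\sigma\tau}{200}.
\]
By \eqref{eq:full}, $L/(16\tau^2)\le mw\le L/(4\tau^2)$. By Chebyshev's inequality, with probability at least $1-4/(mw)\ge1/2$ the number $n$ of samples in the block satisfies $L/(32\tau^2)\le n\le L/(2\tau^2)$. For such $n$ we have $n\theta\ge L/(100\tau^2)$. Lemma~\ref{lem:prob}(i) then gives $S-n\theta\ge L/(200\tau)$ with conditional probability at least $\delta^{1/50}/4$. By \eqref{eq:adv}, with probability at least $\delta^{1/50}/8\ge16\delta$ the advantage is at least
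\[
\frac{L\sigma}{200\tau}-\frac L{2\tau^2}\cdot\frac{\sigma\tau}{200}=\frac{L\sigma}{400\tau}\ge c\nu_1L .
\]

\paragraph{Step 3: a block for $\nu_2$.}
Let $y$ attain $\nu_2$, and put $\Lambda=\Lambda(y)$ and $k=\lfloor N/16\rfloor\ge N/32$.

Suppose first that $\Lambda\le L/16$. Use the block $(z_*/2,y,k)$, which has $\bar z\le z_*$ and $mw\le L/4$. Its light mass $w'=k/y$ satisfies $mw'\ge Le^{1-\Lambda}/32\ge Le^{-\Lambda}/16$. Let $j=\lfloor L/(16\Lambda)\rfloor$, so that $L/(32\Lambda)\le j\le L/16$. By Lemma~\ref{lem:prob}(ii), the block receives $j$ light samples and no heavy ones with probability at least $e^{-j\Lambda-L/2}\ge\delta^{9/16}\ge16\delta$. The advantage is then
\[
j\big(f(y)-f(\bar z)\big)\ge j\nu_2\Lambda\ge\nu_2L/32.
\]

Now suppose that $\Lambda>L/16$, so that $f(R)-f(z_*)\ge\nu_2L/16$. Let $b=2^{11}$. Then $z_*\le bmN\le R$, and
\[
f(bmN)-f(z_*)\le\nu_2\ln(ebL)\le\nu_2L/32.
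\]
Since $f'(t)\ge f'(bt)$ for all $t$,
\[
f(R/b)-f(mN)\ge\frac{f(R)-f(bmN)}b\ge\frac{\nu_2L}{32b}.
\]
Use the block $(mN/2,R/b,k)$, which has $\bar z\le mN$, $mw\le1/4$ and $mw'\ge b\delta/64=32\delta$. By Lemma~\ref{lem:prob}(ii), it receives one light sample and no heavy ones with probability at least $32\delta e^{-1/2}\ge16\delta$. The advantage is then at least $\nu_2L/(32b)$. \qed

\section{Instantiation of Theorems~\ref{thm:gap}, \ref{thm:conc} and \ref{thm:sample}}\label{app:rates}

\subsection{Deriving Table~\ref{tab:rates}}

Here $\asymp$ denotes equality up to factors depending only on the loss. A sample size in the table means that every $m$ above a large constant multiple of it suffices, and that no $m\ge L$ below a small constant multiple does.

Let $D(z)=zf'(z)$. In the five rows, $D(z)$ has order $(\ln ez)^{s-1}$, $1/\ln(ez)$, $(\ln ez)^{s-1}$, $z^s$ and $z^{-s}$. The ratio $z|f''(z)|/f'(z)$ equals, respectively,
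\[
1+\frac{1-s}{1+\ln z},\qquad1+\frac1{1+\ln z},\qquad1-\frac{s-1}{s+\ln z},\qquad1-s,\qquad1+s.
\]
In every row it lies between positive constants. Hence $\kappa(z,y)\asymp\ln(y/z)$, and
\begin{equation}\label{eq:simple}
\Gamma(\epsilon)\asymp\epsilon^2\min_{1\le z\le N/\epsilon}D(z)v(z),
\qquad
f'(1)\le\nu=O\Big(\max_{1\le z\le R}D(z)\Big).
\end{equation}

\paragraph{Strong properness.}
For $z\ge N$ we have $D(z)v(z)=z^2f'(z)/N$, which is nondecreasing when $z|f''|/f'\le2$. This covers all cases except row 5 with $s>1$. The minimum in \eqref{eq:simple} is therefore at $z=N$ in rows 1 and 2, and in row 5 with $s\le1$. It is at $z=1$ in rows 3 and 4, and at $z=N/\epsilon$ in row 5 with $s>1$. Theorem~\ref{thm:gap} gives the entries.

\paragraph{Concentration.}
Write $\bar f=f-f(1)$. Substituting $y=Nt$,
\[
\mu r=\max_{1\le t\le2m/\delta}\frac{r\bar f(Nt)}{\ln(1+\sqrt{rt})}.
\]
The denominator has order $\sqrt{rt}$ for $t\le1/r$, and order $\ln(ert)$ for $t\ge1/r$. At the right endpoint it has order $L$. Taking $t=1$ gives $\mu r\ge\sqrt r\,\bar f(N)$.

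In rows 1, 2 and 5, $D$ is bounded, so $\bar f(Nt)=O(\bar f(N)\ln(et))$. Also $\ln(1+\sqrt{rt})\ge\sqrt r\ln(1+\sqrt t)\ge\frac14\sqrt r\ln(et)$. Thus $\mu r\asymp\sqrt r\,\bar f(N)$.

In row 3, $\bar f(Nt)\asymp(\ln N)^s+(\ln et)^s$. The second term contributes $O(\sqrt r)$ for $t\le1/r$. For $t\ge1/r$, writing $\ln(et)=\ln(1/r)+\ln(ert)$ shows that it contributes $O(\sqrt r+rL^{s-1})$. At the right endpoint it contributes $\Omega(rL^{s-1})$. Thus $\mu r\asymp\sqrt r(\ln N)^s+L^s/m$.

In row 4, the expression has order $N^s\sqrt r\,t^{s-1/2}$ for $t\le1/r$, which is monotone in $t$. For $t\ge1/r$ it has order $N^srt^s/\ln(ert)$, which is increasing up to a constant factor. So the endpoints $t=1$ and $t=2m/\delta$ dominate, and $\mu r\asymp N^s(\sqrt r+m^{s-1}\delta^{-s})$.

By Theorem~\ref{thm:conc}, solving $\mu r\asymp\gamma$ for $m$ gives the entries.

\paragraph{Sample properness.}
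By Theorem~\ref{thm:sample}, we must solve $m\Gamma(\epsilon)\asymp\nu L$. In rows 1, 2 and 5, $D$ is bounded, so $\nu\asymp1$ and $m\asymp L/\Gamma(\epsilon)$.

In row 3, \eqref{eq:simple} gives $\nu=O((\ln R)^{s-1})$. The pair $z=1$, $y=R$ gives a matching lower bound, since $\tau(R)\le\sqrt R$. So we solve $m\epsilon^2\asymp L(\ln(mN/\delta))^{s-1}$. Any sufficient $m$ is $\Omega(\epsilon^{-2})$, which makes $\ln(mN/\delta)=\Omega(\ln\frac N{\epsilon\delta})$ and gives the lower bound. If $m$ is $t\ge1$ times the entry, then $\ln(mN/\delta)=O(\ln\frac N{\epsilon\delta})+\ln t$. Hence every $t$ above a constant suffices.

In row 4 we claim that $\nu\asymp R^s/L$. The pair $z=R/2$, $y=R$ gives the lower bound, since $\tau(R)=\sqrt{2L/\delta}$. For the upper bound, $f'(1)$ and the pairs with $y\le R\sqrt\delta$ contribute $O(R^s\delta^{s/2})=O(R^s/L)$. Every other pair has numerator at most $R^s$ and denominator at least $\ln(1+\tau(y))\ge L/4$. This proves the claim, and solving $m\epsilon^2\asymp(mN/\delta)^s$ gives the entry.

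\subsection{Other Loss Functions}

The functions $f(z)=(\ln z)^s$ with $0<s<1$ and $f(z)=\ln\ln z$, used in~\cite{HMW}, are singular at $z=1$. For calibrated candidates they have the same strong properness and sample properness rates as rows 1 and 2.

To see this, let $\tilde f$ agree with $f$ on $[2,\infty)$, and on $[1,2]$ let it be the second-order Taylor polynomial of $f$ at $2$. Then $\tilde f$ is regular, and the calculations above give it the rates of the corresponding row. Since $f'$ is convex, $f\le\tilde f$.

If $\q\in\C(\p)$ and $q_x>1/2$, then $\{x\}$ is a level set, so $p_x=q_x$ and $x$ contributes no excess loss. For every other $x$ with $p_x>0$ we have $z_x\ge2$, and so
\[
f(z_x)-f(y_x)\ge\tilde f(z_x)-\tilde f(y_x).
\]
The guarantees for $\tilde f$ therefore hold for $f$. The converses transfer as well, because blocks evaluate the loss only at arguments of at least $8$.

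\end{document}
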